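# Redundancy Versus Capacity for On-Line Learning with Perceptron-Partitioned Hypotheses Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study on-line learning with log-loss when an unknown partition of the feature space, such as a Perceptron, selects which memoryless finite-alphabet source emits each label. The features are i.i.d. with an unknown distribution and, following Shayovitz and Feder, the worst-case hypothesis may depend on the feature sequence. They asked whether such classes obey a Redundancy Capacity theorem. We show that for causal learners it fails in the leading term, and we determine how much look-ahead restores it. For a regular semialgebraic class with $d$ partition parameters and $k$ source parameters, the capacity is $(d+k/2)\ln n+O(1)$. A learner that sees $O(t)$ features before predicting the $t$-th label exceeds it by a positive multiple of $\ln n$, whereas any superlinear look-ahead suffices to attain it to first order. Without look-ahead, for unrestricted or noiseless sources with at least as many labels as cells, each partition parameter costs asymptotically at least $\gamma\ln n$, where $\gamma=2.988\ldots$ comes from the height of a random binary search tree. This is exact for Perceptrons on the line and in the plane, and within a factor of two in higher dimensions. For Perceptrons in any dimension, the excess coefficient tends to zero as the sources approach one another.**

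## I. Introduction

In universal prediction, a sequence is emitted by an unknown member of a known family of sources, and the predictor assigns a probability to each symbol before seeing it [1]. Its expected excess log-loss over a predictor that knows the source is the *redundancy*. The Redundancy Capacity theorem [2], [3], [4] identifies the smallest worst-case redundancy with the capacity of the channel from the parameter to the data.

In on-line learning, each label is preceded by a feature. Shayovitz and Feder [5] considered classes in which a known rule uses the features to distribute the labels among several sources. They showed that the minimax redundancy is then the sum of the capacities of the sources. They left open the case in which the rule is itself unknown, their example being a Perceptron with unknown weights. *Does the minimax redundancy of such a class still equal its capacity?*

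The answer depends on what the learner knows about the features. In [5] the game is solved separately for each feature sequence $x^n$, and the optimal prior depends on all of $x^n$. With that freedom, the classical theorem gives the equality for every class. For a known partition and multinomial sources the freedom does not matter to first order, since a horizon-free predictor can be run on each sub-sequence. For a Perceptron it matters a great deal. If an adversary supplies the features one at a time, bisection makes even a noiseless threshold cost $n\ln2$, while its capacity is at most $\ln(n+1)$. We treat the standard intermediate case, in which the features are i.i.d. with an unknown distribution.

Partition classes with random features were studied by Fogel and Feder [6] and by Bhatt and Kim [7]. When the feature distribution is known, a capacity formula is available, see [8]. When it is unknown, the general bounds of [6], [7] are of order $\sqrt n$ up to logarithms, and those of [9], [10] are polylogarithmic. Recently Wu and Szpankowski [11] obtained the optimal order $\ln n$ for every VC class. The lower bounds on redundancy in these works also apply to a learner that is given $x^n$ in advance, so they cannot separate redundancy from capacity. A related question for classification, the value of unlabeled data for learning a threshold, was studied in [12].

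This paper answers the question of [5] for a family of *regular* classes with memoryless sources, which includes the Perceptron in every dimension. The answer is negative for every regular class, and it stays negative if the learner may look ahead by any constant factor. It becomes positive, to first order, as soon as the look-ahead is superlinear. For unrestricted or noiseless sources we also compute the causal redundancy of Perceptrons on the line and in the plane. Each partition parameter then costs $2.988\ldots\ln n$, against $\ln n$ in the capacity.

As an example, suppose that the unknown odds of a two-horse race change when temperature and humidity cross an unknown line. The capacity is about $3\ln n$. The bound of [11] gives about $22\ln n$, and we show that the minimax redundancy is asymptotic to $6.976\ldots\ln n$. For inputs of dimension three or more, we determine the causal cost of a partition parameter only within a factor of two.

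## II. Problem Definition and Main Results

Labels take values in $\{1,\dots,M\}$, $M\ge2$, and features take values in a set $\mathcal X$. Logarithms are natural. Constants in $O(\cdot)$ may depend on the class.

### A. Hypotheses Class Definition

A hypothesis consists of a partition $g:\mathcal X\to\{1,\dots,K\}$ from a family $\mathcal G$, and a label distribution $\theta_j\in\Theta_j$ for each *cell* $j$. It generates the labels according to

$$p^{g,\theta}(y^n|x^n)=\prod_{t=1}^n\theta_{g(x_t)}(y_t). \tag{1}$$

We call the class *regular with $d\ge1$ partition parameters* if the following three conditions hold.

**(A)** $\mathcal G$ is a finite union of families $\{g_w:w\in\mathbb R^d\}$. In each family, $g_w(x)$ is determined by $x$ and the signs, in $\{-,0,+\}$, of functions $\varphi_1(x,w),\dots,\varphi_A(x,w)$ that are polynomials in $w$ of degree at most $b$.

**(B)** $\mathcal G$ contains $d$ independent thresholds. That is, there are *curves* $c_1,\dots,c_d:(0,1)\to\mathcal X$, *anchors* $\bar x_1,\dots,\bar x_K\in\mathcal X$ and cells $j_i^-\ne j_i^+$, such that for every $a\in(0,1)^d$ some $g_a\in\mathcal G$ satisfies

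$$g_a(\bar x_j)=j,\qquad g_a(c_i(u))=\begin{cases}j_i^-,&u<a_i,\\ j_i^+,&u>a_i.\end{cases}$$

**(C)** Each $\Theta_j$ is either a single distribution (a known source) or has non-empty interior in the simplex (an unknown source). The known sources are pairwise distinct.

We write $k$ for $M-1$ times the number of unknown sources.

The main example is a *Perceptron network*. It consists of $J$ Perceptrons $1\{\langle w,x\rangle+w_0>0\}$ on $\mathbb R^D$, followed by an unknown map from $\{0,1\}^J$ to the cells, where $2\le K\le J+1$, with sources as in (C). The case $J=1$ is the Perceptron.

Such a network is regular with $d=JD$. For (A), scale each Perceptron so that one of its coefficients is $\pm1$. For (B), take affinely independent $v_1,\dots,v_D\in\mathbb R^{D-1}$ and the curves $u\mapsto(v_i,h-1+u)$, for $i\le D$ and $h\le J$. Let the $h$-th hyperplane be the graph of the affine function with value $h-1+a_{h,i}$ at $v_i$. Above each $v_i$, these hyperplanes create layers $h=0,\dots,J$. Give layer $h$ the cell $1+(h\bmod K)$, and use $(v_1,0),\dots,(v_1,K-1)$ as anchors.

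### B. Minimax Redundancy Definition

A *look-ahead* is a non-decreasing integer function with $\ell(t)\ge t$. An *$\ell$-learner* has the form

$$q(y^n|x^n)=\prod_{t=1}^n q_t\big(y_t\,\big|\,y^{t-1},x^{\ell(t)\wedge n}\big), \tag{2}$$

where $\wedge$ denotes the minimum. Equivalently, the marginal of $y^t$ depends only on the first $\ell(t)\wedge n$ features. The learner may know $n$.

As in [5], the hypothesis may be chosen separately for each feature sequence, so the redundancy is

$$R(q,x^n)=\sup_{g,\theta}D_{KL}\big(p^{g,\theta}(\cdot|x^n)\,\|\,q(\cdot|x^n)\big). \tag{3}$$

Let $C(x^n)=\sup_\pi I(g,\theta;Y^n|x^n)$ be the capacity given the features, the supremum being over priors on $(g,\theta)$. For $X^n$ i.i.d. with distribution $P$, define

$$R_n(\ell)=\inf_q\sup_P\mathbb E\,R(q,X^n),\qquad C_n=\sup_P\mathbb E\,C(X^n), \tag{4}$$

where $q$ ranges over $\ell$-learners. We write $R_n$ for the causal case $\ell(t)=t$. By the classical theorem, $R_n(\ell)\ge C_n$, with equality if $\ell(1)\ge n$.

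To avoid measurability questions, $P$ ranges over finitely supported distributions. All our upper bounds hold for every list of features presented in uniformly random order. They therefore cover any i.i.d. or exchangeable law for which the expectations are defined.

### C. Main Results

**Theorem 1 (Redundancy and capacity under look-ahead).** For every regular class:

1) $C_n=(d+k/2)\ln n+O(1)$.

2) There is $c>0$, depending only on the class, such that if $\ell(t)\le Lt$ for all $t$, then
$$R_n(\ell)\ge C_n+\frac cL\ln n-O(1).$$

3) If $\ell(t)/t\to\infty$, then $R_n(\ell)=C_n+o(\ln n)$.

In particular, when $\ell(t)/t$ has a limit in $[1,\infty]$, we have $R_n(\ell)/C_n\to1$ if and only if that limit is infinite.

Let $c_*=4.31107\ldots$ be the root greater than $2$ of $c\ln(2e/c)=1$, and put $\gamma=c_*\ln2=2.988\ldots$. Let $h_N$ be the largest depth of an external node in the binary search tree built from $N$ keys in uniformly random order. Devroye [13] proved that $h_N/\ln N\to c_*$ in probability.

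**Theorem 2 (The price of causality).** Suppose that $M\ge K$ and that each $\Theta_j$ is either the whole simplex or the point mass at label $j$.

1) Every regular class satisfies $R_n\ge(\gamma d+k/2-o(1))\ln n$.

2) A Perceptron network with $D\le2$ satisfies
$$R_n=(\gamma d+k/2+o(1))\ln n.$$
For every $D$, it satisfies $R_n\le(2\gamma d+k/2)\ln n+O(1)$.

3) For the thresholds $g(x)=1+1\{x>a\}$ on $\mathbb R$, with both sources point masses, every $n$ satisfies
$$R_n=\ln2\cdot\mathbb E\,h_n,\qquad C_n=\ln(n+1).$$

The last result concerns sources that are close to each other. Define

$$\nu(y)=\min_j\inf_{\theta_j\in\Theta_j}\theta_j(y),\qquad \tau=1-\sum_y\nu(y). \tag{5}$$

For two known sources, $\tau$ is their total variation distance.

**Theorem 3 (Weak labels).** For a Perceptron network in any dimension with $\tau\le1/8$,
$$R_n\le C_n+7\tau^{1/3}d\ln n+O(1).$$

### D. Observations

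The gap has a simple cause. For a threshold, the capacity is attained to first order by a prior that is uniform over the intervals between the features. A causal learner cannot tell which of the present intervals will later be subdivided most often, so it must divide its probability before it knows the right proportions. Look-ahead supplies this information. Weak labels have a similar effect, because many features arrive before the labels reveal much.

The failure is not an artifact of letting the hypothesis depend on $x^n$. The proof of Theorem 1(2) uses a prior independent of the features, so that bound also holds with the supremum over $(g,\theta)$ outside the expectation. The particular constant $\gamma$ does rely on the order of operations in (3) and (4).

The upper bounds in Theorems 1 and 2 hold for every label sequence. Hence the leading terms in Theorem 2 also apply to the expected worst-case regret studied in [10], [11].

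## III. Proof of the Redundancy Bounds

We first obtain lower bounds by choosing priors and evaluating the best response. We then construct learners for the upper bounds.

### A. Reduction to Ordinal Learners

We use the objects in (B). Give each feature a *type*, which is one of the $d$ curves or $K$ anchors, and a *position* $u\in(0,1)$. The feature is $c_i(u)$ if its type is curve $i$, and $\bar x_j$ if its type is anchor $j$.

In the *ordinal model*, types and positions are independent and uniform. Only the partitions $g_a$, with no $a_i$ equal to a position, are allowed. The positions of $m$ features on a curve cut $(0,1)$ into $m+1$ *gaps*, and the cell sequence of $g_a$ is determined by the gaps containing the $a_i$.

Let $O_t$ record the relative order of the first $t$ features within each curve. An $\ell$-learner is *ordinal* if $q_t$ depends only on $y^{t-1}$, on $O_{\ell(t)\wedge n}$ and on the types, all of which it may know in advance.

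**Lemma 1.** $R_n(\ell)$ is at least the infimum of $\mathbb E\,R(q,X^n)$ over ordinal $\ell$-learners in the ordinal model.

This use of Ramsey's theorem for thresholds follows an idea found, for example, in [14].

*Proof.* Fix an $\ell$-learner $q$ and $\delta>0$. For each $t\le n$, put $m=\ell(t)\wedge n$ and color each set $\{u_1<\dots<u_m\}$ of rationals in $(0,1)$ by a table. The table has one entry for each $y^t$, each sequence of $m$ types and each order of presenting $u_1,\dots,u_m$. The entry is $q_t(y_t|y^{t-1},x^m)$, rounded up to a multiple of $\delta$.

There are finitely many colors. By the infinite Ramsey theorem, applied $n$ times, all $n$ colorings are constant on some infinite set. Take $(d+K)N$ points of this set and divide them into consecutive blocks of size $N$, one for each type. Let $P$ choose a uniform type and a uniform position in its block.

When the positions are distinct, their order is determined by the types and the orders within types, and the order among copies of an anchor is irrelevant. The normalized tables therefore define an ordinal learner $\tilde q$ with $q\le(1+M\delta)^n\tilde q$ on such sequences. Given the types, the positions are distinct with probability at least $1-n^2/N$, and the orders are then uniform. Since divergences are non-negative, letting $N\to\infty$ and $\delta\to0$ proves the lemma. ∎

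The same argument applies to the average divergence under independent uniform thresholds: draw $a_i$ as one more point of the block of curve $i$.

### B. Maximin Redundancy with Linear Look-Ahead

Let $a_1,\dots,a_d$ be independent and uniform. Let $\theta$ be uniform on a small $k$-dimensional cube in $\prod_j\Theta_j$, centered at a vector of pairwise distinct sources. If the cube is small enough, there is $\Delta>0$ such that each curve $i$ has a label $y_0$ and a number $\mu$ with

$$\theta_{j_i^-}(y_0)\le\mu-\Delta,\qquad\theta_{j_i^+}(y_0)\ge\mu+\Delta \tag{6}$$

throughout the cube. Let $S^n$ be the cell sequence. We condition on the types until we explicitly average over them.

Put $t^-=\#\{t':\ell(t')<t\}$, the number of labels known when feature $t$ is revealed. Applying the chain rule to $(O_n,Y^n)$ in the order of revelation gives

$$\sum_tH(Y_t|Y^{t-1},O_{\ell(t)\wedge n})=H(Y^n|O_n)+\sum_tI(O_t;Y^{t^-}|O_{t-1}).$$

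This is the conservation law for directed information [15]. The left side is at most the expected loss of any ordinal $\ell$-learner. The average redundancy of such a learner is therefore at least

$$I(S^n,\theta;Y^n|O_n)+\sum_{t=1}^nI(O_t;Y^{t^-}|O_{t-1}). \tag{7}$$

*Locating a threshold.* Fix a curve $i$ and $t'\le t$. Suppose that $m$ of the first $t$ features, and $m'$ of the first $t'$, lie on this curve. Let $G$ and $G'$ be the indices of the gaps containing $a_i$ among these $m$ and $m'$ points. We claim that

$$H(G|O_t,Y^{t'})\le c_0+\ln\frac{m+2}{m'+2}, \tag{8}$$

where $c_0$ depends only on $\Delta$.

List the $m'$ labeled points in order of position, and let $\hat G\in\{0,\dots,m'\}$ minimize the partial sums of $1\{Y=y_0\}-\mu$. By (6) and Hoeffding's inequality, $\Pr(|\hat G-G'|=v)\le2e^{-2\Delta^2v}$. So $G'-\hat G$ has bounded second moment, and hence bounded entropy.

Each of the other $m-m'$ points falls in gap $G'$ with probability $2/(m'+2)$. The expected number of gaps into which they divide it is thus at most $2(m+2)/(m'+2)$. Jensen's inequality now gives (8).

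*The first term of (7).* Let $n_i$ and $\bar n_j$ count the features on curve $i$ and at anchor $j$. Given $O_n$, the final gaps are independent and uniform. By (8) with $m'=m$,

$$I(S^n;Y^n|O_n)\ge\sum_i\ln(n_i+1)-O(1).$$

The empirical frequencies at anchor $j$ estimate each coordinate of $\theta_j$ with mean squared error at most $1/(\bar n_j+1)$. The Gaussian bound on differential entropy gives

$$I(\theta;Y^n|O_n,S^n)\ge\frac{M-1}2\sum_{j\text{ unknown}}\ln(\bar n_j+1)-O(1).$$

Each count $N$ is binomial with $\mathbb E[1/(N+1)]\le(d+K)/(n+1)$, so $\mathbb E\ln(N+1)\ge\ln n-O(1)$. Averaged over the types, the first term of (7) is at least $(d+k/2)\ln n-O(1)$. Taking $\ell(1)\ge n$ in Lemma 1 gives the lower bound in Theorem 1(1).

*The second term of (7).* Suppose that feature $t$ lies on a curve that carries $m$ earlier features, of which $m'$ are among the first $t^-$. Let $G$ be the gap of the threshold among these $m$ points, and let $\pi$ be its posterior given $(O_{t-1},Y^{t^-})$.

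The threshold is exchangeable with the positions. Given $G$ and the observed past, the new feature therefore falls in gap $v$ with probability $(1+1\{v=G\})/(m+2)$. Given the observed past alone, this probability is $(1+\pi_v)/(m+2)$. Given only $O_{t-1}$, it is $1/(m+1)$. Since $(1+x)\ln(1+x)\ge x+x^2/3$ on $[0,1]$,

$$\begin{aligned}I(O_t;Y^{t^-}|O_{t-1})&=\frac{\mathbb E\sum_v(1+\pi_v)\ln(1+\pi_v)}{m+2}-\ln\frac{m+2}{m+1}\\&\ge\frac{\mathbb E\sum_v\pi_v^2}{3(m+2)}-\frac1{(m+1)(m+2)}.\end{aligned} \tag{9}$$

By Jensen's inequality and (8),

$$\mathbb E\sum_v\pi_v^2\ge e^{-H(G|O_{t-1},Y^{t^-})}\ge e^{-c_0}\frac{m'+2}{m+2}.$$

Now assume $\ell(t)\le Lt$, so that $t^-\ge t/L-1$, and average over the types. Given $m$ and the type of feature $t\ge2$, the mean of $m'$ is $mt^-/(t-1)\ge m/L-1$. Hence the mean of $m'+2$ is at least $(m+2)/(2L)$, which also holds for $t=1$.

Along curve $i$, the count $m$ runs through $0,\dots,n_i-1$, and the negative terms in (9) sum to at most one. The second term of (7) therefore has mean at least

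$$\frac{e^{-c_0}}{6L}\sum_{i=1}^d\mathbb E\sum_{m<n_i}\frac1{m+2}-d\ \ge\ \frac{d\,e^{-c_0}}{6L}\ln n-O(1). \tag{10}$$

Together with the upper bound on $C_n$ in Section III-D, this proves Theorem 1(2).

### C. Maximin Redundancy without Look-Ahead

We now assume the sources of Theorem 2 and let the prior depend on the features.

The cells $s^{t-1}$ determine, on each curve, the *current gap* among the earlier features that contains the threshold. Call round $t$ *undecided* if its feature falls in a current gap. In every other round, $s_t$ is forced.

Insert the positions on a curve into a binary search tree in their order of arrival. The final gaps are the external nodes. The depth of a gap is the number of undecided rounds on that curve when the threshold lies in it.

Choose a deepest gap uniformly at random on each curve. Let $S^n$ be the resulting cell sequence, and let $T$ be its number of undecided rounds. By [13], $T/\ln n\to c_*d$ in probability.

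In an undecided round, the two values of $S_t$ are equally likely given the types, $O_t$ and $S^{t-1}$. To see this, note that each later feature chooses uniformly among the gaps of its curve. Interchange the future subtrees of the two gaps adjacent to feature $t$. This preserves probabilities and depths, and it interchanges the numbers of deepest gaps on the two sides.

It follows that, for any causal ordinal distribution $Q$ on cell sequences, the product of $Q(S^t|X^t)$ with $2$ to the number of undecided rounds up to $t$ is a supermartingale. Thus

$$\mathbb E\big[2^TQ(S^n|X^n)\big]\le1. \tag{11}$$

By Markov's inequality, with probability tending to one,

$$-\ln Q(S^n|X^n)\ge T\ln2-\sqrt{\ln n}\ge(\gamma d-o(1))\ln n. \tag{12}$$

It remains to add the cost of the sources. Let $q$ be a causal ordinal learner. Decode cells $\hat s^n$ from the labels sequentially. In a round that is undecided given $\hat s^{t-1}$ and lies on curve $i$, put $\hat s_t=j_i^+$ if $y_t=j_i^+$, and $\hat s_t=j_i^-$ otherwise. In other rounds use the forced value. Let $Q$ be the law of $\hat s^n$ under $q$. It is causal and ordinal, so (12) applies.

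Put $\eta=1/\ln^2n$ and $\varepsilon=(\eta n)^{-1/2}$. For each unknown source $j$, let the coordinates $\theta_j(y)$, $y\ne j$, range over the multiples of $\varepsilon$ in $[0,\eta/M]$. This gives a grid $\Gamma$ with $\ln|\Gamma|\ge(k/2-o(1))\ln n$. Let $\hat\theta$ estimate these coordinates by rounding the empirical frequencies at the anchors to multiples of $\varepsilon$.

With probability tending to one, (12) holds, $T\le5d\ln n$, and every anchor occurs at least $n/(2(d+K))$ times. Fix such $X^n$ and $S^n$, and for $\theta\in\Gamma$ put

$$E_\theta=\{y^n:\hat s^n=S^n,\ \hat\theta=\theta\}.$$

Under the hypothesis with cells $S^n$ and sources $\theta$, the cell decoder errs with probability at most $\eta T$. By Chebyshev's inequality, $\hat\theta$ errs with probability $O(\eta)$. So $E_\theta$ has probability $1-o(1)$, uniformly in $\theta$.

The sets $E_\theta$ are disjoint, so one of them has $q(E_\theta|X^n)\le Q(S^n|X^n)/|\Gamma|$. The data processing inequality gives

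$$R(q,X^n)\ge(1-o(1))\ln\frac{|\Gamma|}{Q(S^n|X^n)}-\ln2\ge(\gamma d+k/2-o(1))\ln n.$$

Since $R(q,X^n)\ge0$ always, Lemma 1 yields Theorem 2(1).

For the noiseless threshold, use Lemma 1 with one curve and no anchors; its proof is unchanged. The learner is then itself a distribution on cell sequences, and $T=h_n$. Inequality (11) and Jensen's inequality give $R_n\ge\ln2\cdot\mathbb E\,h_n$.

### D. Upper Bounds on Minimax Redundancy: Three Lemmas

An *$\ell$-assignment* is a distribution $Q(s^n|x^n)$ of the form (2) on cell sequences. We allow total mass below one, since the remainder can be placed arbitrarily. Its *cost* is

$$\Lambda(Q,x^n)=\max_{g\in\mathcal G}\,-\ln Q\big(g(x_1),\dots,g(x_n)\,\big|\,x^n\big).$$

A mixture of $\ell$-assignments is an $\ell$-assignment. We may therefore treat the finitely many families in (A) separately, at an additional cost of $O(1)$. For a network it suffices to assign probabilities to the outputs of each Perceptron. The product of these assignments, mixed over the output maps, costs at most the sum of their costs plus $O(1)$.

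**Lemma 2.** For every $\ell$-assignment $Q$ there is an $\ell$-learner $q$ such that, for all $g,\theta,x^n,y^n$,
$$\ln\frac{p^{g,\theta}(y^n|x^n)}{q(y^n|x^n)}\le\Lambda(Q,x^n)+\frac k2\ln n+O(1).$$

*Proof.* Given $s^n$, let $q_0(y^n|s^n)$ predict the labels of each cell separately. It uses the source itself when it is known, and the Krichevsky–Trofimov predictor otherwise. The latter has regret at most $\frac{M-1}2\ln n+O(1)$ on every sequence of length at most $n$ [16]. Take $q=\sum_{s^n}Q(s^n|x^n)q_0(\cdot|s^n)$, and keep only the term of the true cell sequence. ∎

We use the fact that $O(n)$ polynomials of bounded degree in $d$ variables have $O(n^d)$ sign vectors [17], [18]. Thus $\mathcal G$ produces $O(n^d)$ cell sequences on $x^n$. The uniform distribution on them, with Lemma 2, gives $C_n\le(d+k/2)\ln n+O(1)$. This completes Theorem 1(1) and 1(2).

From now on, a fixed list of features is presented in uniformly random order. We call its entries *items*; distinct items may be equal features. An i.i.d. sequence is a mixture of such presentations. Let $i_t$ be the $t$-th item and $I_t=\{i_1,\dots,i_t\}$. The next lemma is the backward exposure argument of [10], [11], with a free exponent.

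**Lemma 3.** Let $\lambda>0$, and let $\rho(I,i)\ge1$ satisfy $\sum_{i\in I}(\rho(I,i)^\lambda-1)\le\alpha$ for every $I$. Then

$$\mathbb E\prod_{t_0<t\le t_1}\rho(I_t,i_t)^\lambda\le\exp\Big(\alpha\sum_{t_0<t\le t_1}\frac1t\Big). \tag{13}$$

For any $N$ such functions $\rho$, and at most $n$ items,

$$\mathbb E\max_\rho\sum_t\ln\rho(I_t,i_t)\le\frac{\ln N+\alpha(1+\ln n)}\lambda. \tag{14}$$

*Proof.* Given the items after position $t$, the set $I_t$ is fixed and $i_t$ is uniform in it. The $t$-th factor thus has conditional mean at most $1+\alpha/t$, while the later factors are fixed. This gives (13). Then (14) follows from $\mathbb E\max_jZ_j\le\lambda^{-1}\ln\sum_j\mathbb Ee^{\lambda Z_j}$. ∎

**Lemma 4.** Let $\mathcal K$ be a non-empty finite family of sets of size at most $d$, closed under taking subsets. Suppose that each ground element belongs to at most one item, and that each item owns at most $A'$ elements. For $z>0$, let $f_z(I)$ be the sum of $z^{|B|}$ over those $B\in\mathcal K$ that use no element owned by an item outside $I$. Then $\rho(I,i)=f_z(I)/f_z(I\setminus i)$ satisfies the hypothesis of Lemma 3 with

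$$\alpha=\lambda d\,(1+z)^{A'(\lambda+1)}. \tag{15}$$

*Proof.* Deleting the elements of item $i$ from a member of $\mathcal K$ leaves a member, so $\rho\le(1+z)^{A'}$. The number $u_i=1-1/\rho(I,i)$ is the weighted fraction of the members that use item $i$, so $\sum_iu_i\le d$. Finally, $\rho^\lambda-1=(1-u_i)^{-\lambda}-1\le\lambda u_i\rho^{\lambda+1}$. ∎

### E. Upper Bound with Superlinear Look-Ahead

Fix one family in (A). We assign probabilities to the sign vectors $\sigma_t\in\{-,0,+\}^A$ of the polynomials at $x_t$. Together with $x_t$, these determine the cell.

*Walls and faces.* Give each polynomial $\varphi$ of each feature an independent uniform $\xi\in(0,1)$. For $\epsilon>0$, its two *walls* are the sets $\{\varphi=\epsilon\xi\}$ and $\{\varphi=-\epsilon\xi\}$ in $\mathbb R^d$. Let $V(\sigma^t)$ be the set of $w$ at which each polynomial of the first $t$ features satisfies

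$$\varphi\le-\epsilon\xi,\qquad|\varphi|\le\epsilon\xi,\qquad\text{or}\qquad\varphi\ge\epsilon\xi,$$

according to its prescribed sign. For $m\ge t$, a *face* of $(\sigma^t,m)$ is a set of walls of the first $m$ features that have a common point in $V(\sigma^t)$. The empty set is a face when $V(\sigma^t)\ne\emptyset$. Faces are closed under taking subsets. Let $F(\sigma^t,m)$ be their number.

By the Tarski–Seidenberg theorem, whether a given set is a face does not depend on $\epsilon$ once $\epsilon$ is small enough. The learner uses these limiting families, which depend only on the first $m$ features and their $\xi$'s. In the analysis, a single small $\epsilon$ realizes all of them.

The image of $\mathbb R^d$ under a polynomial map to $\mathbb R^{d+1}$ has measure zero. Hence, almost surely, no $d+1$ walls meet for any $\epsilon\in\{1,\frac12,\frac13,\dots\}$, and we take $\epsilon$ from this sequence. All faces then have size at most $d$. If $\sigma^n$ is the true sign sequence of some $w$, then $w\in V(\sigma^n)$ for small $\epsilon$, so $F\ge1$ along $\sigma^n$.

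*A counting inequality.* By Milnor's theorem [19], a real algebraic set in $\mathbb R^d$ defined by polynomials of degree at most $b$ has at most $\beta=b(2b-1)^{d-1}$ connected components. We claim that, for $t\le t'\le m$,

$$\sum_{\sigma_{t+1},\dots,\sigma_{t'}}F(\sigma^{t'},m)\le4^d\beta\,F(\sigma^t,m). \tag{16}$$

Let $B$ be a maximal face of $(\sigma^{t'},m)$, and let $Z$ be the intersection of its walls, with $Z=\mathbb R^d$ if $B$ is empty. Then $B$ is also a face of $(\sigma^t,m)$. By maximality, no other wall of the first $m$ features meets $Z\cap V(\sigma^{t'})$. This set is therefore both open and closed in $Z$, and so contains a component of $Z$.

A point lies on at most $d$ walls, so it belongs to at most $2^d$ of the sets $V(\sigma^{t'})$. Consequently a given $B$ is maximal for at most $2^d\beta$ extensions. Each maximal face has at most $2^d$ subsets, and (16) follows.

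*The assignment.* Fix an integer $r\ge2$, and choose $j_0$ so that $\ell(t)\ge2rt$ for $t\ge r^{j_0}$. Put $t_j=r^j\wedge n$ and $m_j=2r^{j+1}\wedge n$. Predict the first $t_{j_0}$ sign vectors uniformly. For each $j\ge j_0$ with $t_j<n$, give the block of rounds $(t_j,t_{j+1}]$ the conditional probability

$$\frac{F(\sigma^{t_{j+1}},m_j)}{4^d\beta\,F(\sigma^{t_j},m_j)}. \tag{17}$$

By (16) the total is at most one. All the features used in (17) are visible at the first round of the block.

*Its cost.* Fix $0<z\le1$, and let $F_z$ count each face $B$ with weight $z^{|B|}$, so that $z^dF\le F_z\le F$. For a true sign sequence, telescoping (17) gives

$$-\ln Q(\sigma^n)\le O(1)+\sum_j\Big[\ln\frac{4^d\beta}{z^d}+\zeta_j\Big],\qquad\zeta_j=\ln\frac{F_z(\sigma^{t_j},m_j)}{F_z(\sigma^{t_j},m_{j-1})}. \tag{18}$$

Here the $O(1)$ term may depend on $r$ and $j_0$.

Since the $\xi$'s are i.i.d., we may regard them as attached to the items. Fix them, and fix one of the $N=O(n^d)$ true sign vectors of the list. Condition on the items in positions at most $t_j$ and in positions after $m_j$. The faces of $(\sigma^{t_j},m_j)$ are then fixed, and the remaining items are in uniformly random order. Since $(m_j-t_j)/(m_{j-1}-t_j)\le2r$, Lemmas 3 and 4 give

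$$\mathbb E\big[e^{\lambda\zeta_j}\,\big|\,\text{items after position }m_j\big]\le(2r)^\alpha,\qquad\alpha=\lambda d(1+z)^{2A(\lambda+1)}.$$

As $t_{j+2}\ge m_j$, the variables $\zeta_{j+2},\zeta_{j+3},\dots$ are determined by the items after position $m_j$. These bounds therefore multiply over the even $j$, and separately over the odd $j$. There are at most $1+\log_rn$ blocks. Bounding the maximum of each of the two sums as in (14), we obtain

$$\limsup_{n\to\infty}\frac{\mathbb E\,\Lambda}{\ln n}\le\frac{2d}\lambda+\frac{d(1+z)^{2A(\lambda+1)}\ln(2r)+\ln(4^d\beta/z^d)}{\ln r}, \tag{19}$$

uniformly over lists. Averaging the assignment over the $\xi$'s makes it deterministic and, by Jensen's inequality, does not increase the expected cost.

Let $r\to\infty$, then $z\to0$, then $\lambda\to\infty$. The right side of (19) tends to $d$, and Lemma 2 proves Theorem 1(3).

### F. Upper Bounds without Look-Ahead

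Put $\lambda_*=\log_2(c_*/2)=1.108\ldots$. The equation defining $c_*$ says that $\ln(c_*/2)=(c_*-1)/c_*$, so

$$\frac{1+2(2^{\lambda_*}-1)}{\lambda_*}=\gamma. \tag{20}$$

It suffices to treat one Perceptron, which has $N=O(n^D)$ output sequences on the list. Each can be realized with strict inequalities.

Let $V\subset\mathbb R^{D+1}$ be the open cone of coefficient vectors that strictly realize the outputs so far, and let $\kappa(V)$ be its number of facets. A round is a *split* if the hyperplane of the new feature meets $V$. In other rounds the output is forced and $V$ does not change.

Fix the true outputs on the list, so that each set $I$ of items determines a cone $V_I$. If item $i$ causes a split when it comes last in $I$, its constraint is irredundant in $V_I$. Different irredundant constraints define different facets, so there are at most $\kappa(V_I)$ such items.

*The line.* Give each output probability $1/2$ at a split, as in [10]. A planar cone has at most two facets, so Lemma 3 applies with $\rho\in\{1,2\}$, $\lambda=\lambda_*$ and $\alpha=2(2^{\lambda_*}-1)$. By (14) and (20), $\mathbb E\,\Lambda\le\gamma\ln n+O(1)$.

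For the thresholds of Theorem 2(3), likewise use probability $1/2$ whenever both labels are possible. Break ties between equal features by their index in the list. Every such round is then undecided in the sense of Section III-C, so the cost is at most $h_n\ln2$. The capacity is the logarithm of the number of gaps, whose expectation has supremum $\ln(n+1)$. This completes Theorem 2(3).

*The plane.* Suppose that a split divides $V\subset\mathbb R^3$ into $V'$ and $V''$. The new facet is counted in both. An old facet is counted in both only if the cutting plane crosses its relative interior. Different such facets give different facets of the two-dimensional section of $V$, so there are at most two of them. Hence

$$\kappa(V')+\kappa(V'')\le\kappa(V)+4. \tag{21}$$

Put $\lambda=\lambda_*$, $\alpha=4(2^\lambda-1)$ and

$$\psi(\kappa)=\frac1{(1+\alpha/\kappa)^{1/\lambda}-1},\qquad\kappa>0,$$

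so that $\psi(4)=1$. Writing $1+\alpha/\kappa=e^{2u}$, differentiation gives

$$\psi'(\kappa)=\frac{\sinh^2u}{\alpha\lambda\sinh^2(u/\lambda)}.$$

Since $\lambda>1$ and $u\coth u$ is increasing, this expression increases with $u$, and therefore decreases with $\kappa$. So $\psi$ is concave. Its tangent line $\omega$ at $4$ is increasing, with $\omega(4)=1$, $\omega\ge\psi$ and $\omega(0)\ge0$. By (21),

$$\omega(\kappa(V'))+\omega(\kappa(V''))\le\omega(\kappa(V))+1.$$

We may thus give $V'$ the probability $\omega(\kappa(V'))/(\omega(\kappa(V))+1)$, and similarly for $V''$. If $\kappa_0=0$ and $\kappa_1,\dots,\kappa_T$ are the facet counts after the successive splits, then

$$\frac1Q=\prod_{h=1}^T\frac{\omega(\kappa_{h-1})+1}{\omega(\kappa_h)}\le\prod_{h=1}^T\Big(1+\frac1{\omega(\kappa_h)}\Big)\le\prod_{h=1}^T\Big(1+\frac\alpha{\kappa_h}\Big)^{1/\lambda}. \tag{22}$$

Take $\rho(I,i)^\lambda=1+\alpha/\kappa(V_I)$ if item $i$ causes a split, and $\rho=1$ otherwise. The hypothesis of Lemma 3 holds with this $\alpha$. By (14) and (20), $\mathbb E\,\Lambda\le2\gamma\ln n+O(1)$.

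*Higher dimensions.* Fix one coefficient at $\pm1$. The resulting subclass has VC dimension at most $D$ [20]. We use the cube weights of Wu and Szpankowski [11], with a different splitting rule.

Given the outputs so far, let $f$ count the sets $B$ of past rounds such that every modification of the outputs on $B$ is realizable. These sets have size at most $D$ and are closed under taking subsets. Let $f_1,f_2$ be the counts after the two possible new outputs. Let $f_{12}$ be the number of counted sets that contain the new round, which is the same for both outputs.

A counted set that omits the new round is also counted by $f$. It is counted for both outputs exactly when the new round can be added to it. Hence $f_1+f_2\le f+3f_{12}$, as in [11], and also $f_j\ge2f_{12}$.

Give output $j$ the probability $(f_j-\frac32f_{12})/f$. Telescoping gives $1/Q\le\prod_t(1-\frac32u_t)^{-1}$, where $u_t\le1/2$ is the fraction of the sets counted after round $t$ that contain that round. For a fixed $I_t$, these fractions sum to at most $D$ over the possible last items. By convexity,

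$$(1-\tfrac32u)^{-\lambda}-1\le2u(4^\lambda-1),\qquad0\le u\le\tfrac12.$$

So Lemma 3 applies with $\alpha=2D(4^\lambda-1)$. Taking $\lambda=\lambda_*/2$ gives $\mathbb E\,\Lambda\le2\gamma D\ln n+O(1)$.

Summing over the $J$ Perceptrons and applying Lemma 2 completes Theorem 2(2).

### G. Upper Bound for Weak Labels

By (C), $\tau>0$. By (5), each source can be written as $\theta_j=\nu+\tau\theta_j'$, where $\theta'_j$ is a distribution. We may therefore generate the labels in two steps. Each round is independently *informative* with probability $\tau$, and *blank* otherwise. An informative label is drawn from $\theta'_{g(x_t)}$, and a blank label from $\nu/(1-\tau)$.

We first design a learner that is told, in each round, whether that round is blank. It predicts blank labels exactly, and applies Lemma 2 to the informative rounds. Mixing over the set $W$ of informative rounds then gives an ordinary causal learner. By convexity of the divergence, its redundancy is at most

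$$\max_g\mathbb E_W\big[-\ln Q\big((g(x_t))_{t\in W}\,\big|\,x^n,W\big)\big]+\frac k2\ln n+O(1). \tag{23}$$

To construct $Q$, consider one Perceptron with one coefficient fixed, so that the VC dimension is at most $D$. We use a weighted count of shattered sets, a type of potential also used in [21]. Before round $t$, let $V$ be the subclass consistent with the outputs in the informative rounds, and let $U$ be the set of blank rounds. For $0<z\le1$, put

$$f=\sum_{\substack{B\subseteq U\\V\text{ shatters }B}}z^{|B|},\qquad f_{12}=\sum_{\substack{B\subseteq U\\V\text{ shatters }B\cup\{t\}}}z^{|B|},\qquad v_t=\frac{f_{12}}f.$$

A blank round multiplies $f$ by $1+zv_t$. An informative round replaces $f$ by $f_1$ or $f_2$, according to the output. A set $B$ is shattered by both resulting subclasses exactly when $V$ shatters $B\cup\{t\}$, so $f_1+f_2\le f+f_{12}$. Give output $j$ the probability $f_j/(f+f_{12})$. The potential starts at one and ends at no less than one, so

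$$-\ln Q\le\sum_{t\in W}\ln(1+v_t)+\sum_{t\notin W}\ln(1+zv_t).$$

For fixed $g$ and $x^n$, the variable $v_t$ is independent of the event $t\in W$. Also $\ln(1+v)\le z^{-1}\ln(1+zv)$. Therefore

$$\mathbb E_W[-\ln Q]\le\Big(1+\frac\tau{(1-\tau)z}\Big)\,\mathbb E_W\sum_{t\notin W}\ln(1+zv_t). \tag{24}$$

Move the maximum over $g$ inside the last expectation, and condition on $W$ and on the items in the informative rounds. For each output sequence of the list, the subclass $V$ at each blank round is now fixed, and the blank items are in uniformly random order. Each factor $1+zv_t$ is a ratio of the kind in Lemma 4, with $A'=1$ and sets of size at most $D$. Its family $\mathcal K$ depends only on the number of blank rounds so far, so Lemma 3 applies. By (14), the expected maximum of (24) is at most

$$\Big(1+\frac\tau{(1-\tau)z}\Big)\Big(\frac1\lambda+(1+z)^{\lambda+1}\Big)D\ln n+O(1).$$

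Put $\delta=\tau^{1/3}\le1/2$, $z=\delta^2$ and $\lambda=1/\delta$. The coefficient of $D\ln n$ is at most

$$\big(1+\tfrac87\delta\big)\big(\delta+e^{3\delta/2}\big)\le\big(1+\tfrac87\delta\big)(1+3.3\,\delta)\le1+7\delta.$$

Summing over the $J$ Perceptrons, and using (23) and Theorem 1(1), proves Theorem 3. ∎

## IV. Conclusion

For regular partition classes with i.i.d. features of unknown distribution, the causal minimax redundancy exceeds the capacity in its leading term. Linear look-ahead does not close the gap, and any superlinear look-ahead closes it to first order. This settles, in the present model and in every dimension, the question raised in [5] for the Perceptron.

For the unrestricted or noiseless sources of Theorem 2, and inputs on the line or in the plane, causality multiplies the cost of each Perceptron parameter by exactly $\gamma=2.988\ldots$. It leaves the cost of the source parameters unchanged. In higher dimensions the factor lies between $\gamma$ and $2\gamma$, and its exact value remains open.
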